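# Reduction of Bounded Quadratic Programs to Bilinear Programs with Few Complicating Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Jaumard proved that the least number of complicating variables obtainable by duplicating variables of a quadratic program is $n-\alpha(G)$, where $n$ is the number of variables and $G$ the co-occurrence graph. For programs with rational data and bounded variables, we obtain bounds independent of $n$ by reductions which need not keep all feasible points. Suppose there are $m$ quadratic constraints and any number of linear ones. Then: (i) $m+1$ complicating variables suffice for a polynomial-time reduction whose infimum, which need not be attained, is exactly the optimal value, and whose minimizing sequences accumulate only at optimal solutions; (ii) $(m+1)(m+2)/2$ suffice for a reduction whose optimum is attained, of size $2^{O(m)}$ times a polynomial; (iii) polynomial-size rational reductions preserving the optimal value need $\Omega(m)$ in the worst case. In (i), $m$ can be replaced by the size of any transversal of a hypergraph associated with the constraints.

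**Key words.** Quadratic program, bilinear program, complicating variable, reduction, transversal.

## 1. Introduction

We study *quadratic programs* of the form

$$
\text{Problem }(Q)\quad\begin{cases}\min\ q_0(z)\\ \text{subject to:}\\ b_i^-\le q_i(z)\le b_i^+\qquad i=1,2,\dots,\bar m\\ z\in\mathbb R^n,\end{cases}
$$

where the $q_i$ are polynomials of degree at most two. Throughout, *the data are rational and the constraints include a finite range for every variable*. Equalities and one-sided constraints are therefore covered. We assume no convexity and, except in Proposition 1, no regularity. Let $m$ be the number of constraints of degree two, and $v$ the optimal value.

A *bilinear program* has the form

$$
\text{Problem }(B)\quad\begin{cases}\inf\ c(y)^Tw+c_0(y)\\ \text{subject to:}\\ M(y)\,w\le g(y),\end{cases}
$$

where the entries of $c,c_0,M,g$ are affine functions of $y\in\mathbb R^k$ with rational coefficients. Fixing the $k$ *complicating variables* $y$ leaves a linear program. Decomposition methods (Geoffrion [10], Floudas and Visweswaran [9]) search in the space of these variables, so one wants $k$ to be small.

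Floudas, Aggarwal and Ciric [8] reduce (Q) to (B) by duplicating variables. Hansen and Jaumard [12, Theorem 2] show that the best such reduction has $n-\alpha(G)$ complicating variables. Here $G$ has an edge for each product of two variables and a loop for each square, and $\alpha(G)$ is its stability number. Their result needs neither rational data nor bounded variables. Brimberg, Hansen and Mladenović [7] lower the count when linear equalities allow variables to be eliminated. All these reductions keep every feasible point, and this can force $n$ complicating variables even when $m=0$ (Example 1 below).

Two other lines of work are close to ours. The first shows that problems with one complicating variable are already NP-hard; see Matsui [14], Boveroux, Carvalho, Lodi and Louveaux [6] and, for bilevel programs, Sugishita and Carvalho [18]. These proofs store many 0–1 values in one real number. As linearly constrained quadratic programs have mixed 0–1 formulations (Xia, Vera and Zuluaga [19]), our case $m=0$ is close to what is known. For $m>0$ the optimal value may be irrational, and rational mixed 0–1 linear programs cannot reproduce it. The second line, due to Barvinok [2] and to Grigoriev and Pasechnik [11], solves systems of few quadratic equations by expressing critical points through few parameters. We use this idea too. However, the algorithm of [11] takes $n^{O(m)}$ operations and computes limits over infinitesimals, so it does not provide a bilinear program of polynomial size.

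In this paper we keep the optimum of (Q) but allow other points to be discarded. Section 2 collects the tools. Section 3 gives a reduction with attained optimum and $(m+1)(m+2)/2$ complicating variables, whose size is exponential in $m$ only. Section 4 contains the main result: $m+1$ complicating variables and polynomial size suffice if the optimum is preserved as an infimum, and the order $m$ is best possible. Both reductions are stated for a transversal of a hypergraph, whose minimum size is at most $\min\{m,\,n-\alpha(G)\}$. Section 5 treats integer variables. The programs we build are large, and we make no claim about their practical efficiency.

## 2. Bilinear Systems

A *bilinear system* is a set of constraints as in (B), equations being allowed. We call the components of $y$ its *parameters*. Its *size* is the number of variables and constraints plus the total bit length of the nonzero coefficients. It *defines* a function $f:Y\to\mathbb R^d$ if it is feasible exactly for $y\in Y$, and $d$ designated components of $w$ equal $f(y)$ in every solution.

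The first lemma says that defined functions can be used as coefficients without becoming complicating. It rests on homogenization, as used by Balas [1] and by Sherali and Alameddine [17].

LEMMA 1. *Let a bilinear system define $f$ on $Y$. Consider a linear system in new unknowns $x$, whose coefficients and right-hand sides are rational polynomials in $y$ and $f(y)$, listed by monomials with powers written as repeated products. One can construct in polynomial time a bilinear system with the same parameters, whose solutions project onto the triples $(y,f(y),x)$ such that $y\in Y$ and $x$ solves the linear system.*

*Proof.* Let the given system be $M(y)w\le g(y)$, with $w_j=f_j(y)$. Keep one copy of it, to impose $y\in Y$. For $y\in Y$ and $s\ge0$, the bilinear system
$$M(y)\tilde w\le s\,g(y)$$
is feasible and forces $\tilde w_j=sf_j(y)$. For $s>0$ this follows on dividing by $s$. For $s=0$, the solutions are the recession directions of a nonempty polyhedron on which $w_j$ is constant, so $\tilde w_j=0$.

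Two such copies, with $s^+,s^-\ge0$ and the equations $\xi=s^+-s^-$, $\xi'=\tilde w_j^+-\tilde w_j^-$, express $\xi'=f_j(y)\xi$ for an arbitrary real $\xi$. The relation $\xi'=y_j\xi$ is already bilinear. A chain of these relations expresses the product of any monomial with an unknown or with $1$. ∎

Unknowns determined by the linear system are in turn defined functions, so the lemma can be applied again. Every construction below nests only a bounded number of applications.

The next lemma stores both 0–1 values and a free real number in one parameter. It uses the sawtooth construction of Yarotsky [20]. The exchange argument is that of Beach, Hildebrand and Huchette [4], and digits are extracted by a linear program in [18]. Note that
$$\psi(\theta)=\frac{2\theta-1}{\theta(1-\theta)}$$
maps $(0,1)$ onto $\mathbb R$.

LEMMA 2. *For $s\ge1$, one can construct in time polynomial in $s$ a bilinear system with one parameter $y_0$ which defines functions $\beta$, $\theta$ and $\psi(\theta)$, where $(\beta,\theta)$ has range $\{0,1\}^s\times(0,1)$.*

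*Proof.* Let $\varphi(g)=\min\{2g,2-2g\}$. For $g_0=y_0\in[0,1]$, consider the linear program
$$\max\Big\{\sum_{j=1}^s4^{-j}g_j:\ 0\le g_j\le\varphi(g_{j-1}),\ j=1,\dots,s\Big\}.$$
Its only optimal solution is given by $g_j=\varphi(g_{j-1})$ for all $j$. Indeed, let $j$ be the last index with $\varphi(g_{j-1})-g_j=\epsilon>0$. Raise $g_j$ by $\epsilon$ and recompute the later values. As $\varphi$ is 2-Lipschitz, the objective gains at least $4^{-j}\epsilon(1-\sum_{l=1}^{s-j}2^{-l})>0$.

The parameter occurs only in right-hand sides. Hence primal feasibility, dual feasibility and equality of the two objectives form a bilinear system defining $g_1,\dots,g_s$. Put $\theta=g_s$, and apply Lemma 1 to the following equations in $\xi$ and $\beta$:
$$\theta(1-\theta)\xi=2\theta-1,\qquad (2-2g_j)\beta_j=2g_{j-1}-g_j\quad(j=1,\dots,s).$$
The first forces $0<\theta<1$ and $\xi=\psi(\theta)$. Then no $g_j$ equals $1$, since all later values would be $0$. Thus $\beta_j=0$ if $g_j=2g_{j-1}$, and $\beta_j=1$ if $g_j=2-2g_{j-1}$. Any $(\beta,\theta)$ is reached by starting from $g_s=\theta$ and taking $g_{j-1}=g_j/2$ or $1-g_j/2$ according to $\beta_j$. ∎

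For an affine space $L$ and a quadratic function $f$, let $\operatorname{crit}(f,L)$ be the set of $x\in L$ at which $\nabla f(x)$ is orthogonal to the direction of $L$. It is an affine space, possibly empty, on which $f$ is constant.

LEMMA 3. *Let $L=\{x: Ex+Fw=e\text{ for some }w\}$.*

(a) *A description of $\operatorname{crit}(f,L)$ of the same form is obtained by adding unknowns $\pi$ and the equations $\nabla f(x)=E^T\pi$, $F^T\pi=0$.*

(b) *If $L$ is nonempty, it is a single point if and only if some matrix $W$ satisfies $E^TW=\mathrm{Id}$, $F^TW=0$.*

*Proof.* If $L\ne\emptyset$, its direction is $\{d:Ed\in\operatorname{im}F\}$. The orthogonal complement of this space is $\{E^T\pi:F^T\pi=0\}$. Both statements follow. ∎

Suppose the entries of $E,F,e$ are polynomials in parameters and defined functions. By Lemmas 1 and 3(b), we may *require $L$ to be a single point $x$*, and $x$ is then a defined function. One more application of Lemma 1 imposes any quadratic constraints on $x$.

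Finally, we bound what few parameters can express. We use quantifier elimination in the following form (Basu, Pollack and Roy [3, Theorem 14.16]). Consider a formula with $k$ existentially quantified real variables and at most two free ones, built from integer polynomials of degree at most $d\ge2$ and coefficient bit length at most $b$. It is equivalent to a quantifier-free formula whose polynomials have degree $d^{O(k)}$ and bit length $b\,d^{O(k)}$.

LEMMA 4. *There is an absolute integer constant $\gamma$ with the following property. Let a bilinear system have $k\ge1$ parameters, $N\ge2$ variables and constraints in all, and size $\sigma$. Let $S$ be its projection on one or two variables other than parameters. Then there are finitely many nonzero integer polynomials, of degree at most $N^{\gamma k}$ and bit length at most $\sigma^{\gamma k}$, whose zeros cover the boundary of $S$.*

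*Proof.* Fix the parameters and the retained variables. The remaining linear inequalities are feasible if and only if they have a solution of the following kind: choose a nonsingular square submatrix, possibly empty, make its rows equalities, and set the variables outside its columns to zero. By Cramer's rule, this is a Boolean combination of sign conditions on polynomials in the parameters and the retained variables. After clearing denominators, these polynomials have degree $O(N)$ and bit length $\sigma^{O(1)}$. Now eliminate the parameters. At a boundary point of $S$, some nonzero polynomial of the resulting formula must vanish. ∎

## 3. Exact Reductions

We call (B) an *exact reduction* of (Q) if:

- $z$ is among its variables;
- every feasible solution of (B) has $z$ feasible for (Q) and objective value $q_0(z)$;
- when (Q) is feasible, some feasible solution of (B) has $z$ optimal for (Q).

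In the last case (B) attains the value $v$, and each of its optimal solutions solves (Q). Liberti [13] calls reformulations of this kind narrowings.

The *constraint hypergraph* $H$ of (Q) has a vertex for each variable and for each constraint. It has an edge $\{q_i,z_j,z_l\}$ whenever $z_jz_l$ occurs in $q_i$ with $i\ge1$, where $j=l$ is allowed. The objective contributes no edge. A *transversal* is a set of vertices meeting every edge, and $\tau(H)$ is the least size of one. The quadratic constraints form a transversal, and so does the complement of any stable set of $G$. Hence
$$\tau(H)\le\min\{m,\ n-\alpha(G)\}.$$

Fix a transversal $T$, consisting of $c$ variables and $r$ constraints. We may assume that these constraints have degree two and are numbered $1,\dots,r$. Write $z=(u,x)$, where $u$ collects the variables in $T$ and $x\in\mathbb R^\nu$. If $\nu=0$, the upper bounds below follow at once from Lemma 1, so let $\nu\ge1$. The constraints outside $T$ are linear in $x$ and describe a polytope
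$$P(u)=\{x:A(u)x\le b(u)\}$$
with, say, $p$ rows. For a set $I$ of rows, put $L_I(u)=\{x:A_I(u)x=b_I(u)\}$. The set $I$ can be selected by $p$ of the 0–1 values of Lemma 2, on multiplying each equation of $A(u)x=b(u)$ by one of them.

THEOREM 1. *Let (Q) have rational data and bounded variables, and let $T$ be a transversal of $H$ with $c$ variables and $r$ constraints. Then (Q) has an exact reduction with at most*
$$c+\frac{(r+1)(r+2)}2$$
*complicating variables. It can be constructed in time $2^{O(r)}$ times a polynomial in the size of (Q).*

*Proof.* We begin with the construction. Put $L^0=L_I(u)$ and, for $j=1,\dots,r+1$,
$$L^j=\operatorname{crit}\Big(\sum_{i=0}^r\lambda^j_i\,q_i(u,\cdot),\ \ L^{j-1}\cap\{x:e_j^Tx=\xi^j_0\}\Big),$$
where
$$\lambda^j=C_j\,(1,\xi^j_1,\dots,\xi^j_{r+1-j})^T.$$
The set $I$, the 0–1 vectors $e_j$ and the 0–1 matrices $C_j$ are supplied by Lemma 2. The real numbers involved are $u$ and the $\xi^j_l$. Their count is
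$$c+\sum_{j=1}^{r+1}(r+2-j)=c+\frac{(r+1)(r+2)}2.$$
One of the $\xi^j_l$ is taken to be $\psi(\theta)$ and the other numbers are parameters. Together with $y_0$, this gives the announced number of parameters.

Require $L^{r+1}$ to be a single point $x$, impose all constraints of (Q) on $z=(u,x)$, and minimize a variable set equal to $q_0(z)$. By Lemma 3(a), each step at most doubles the size of the description and adds a polynomial amount. The time bound follows.

It remains to show that an optimal solution survives. Let $(u^*,x^*)$ be optimal, fix $u=u^*$ and omit it from the notation. All points of the compact set
$$Z=\{x\in P:\ q_i(x)=q_i(x^*),\ i=0,\dots,r\}$$
are optimal. Let $\bar x$ be its lexicographically smallest point, and let $I$ be the set of rows active at $\bar x$. Then a neighborhood of $\bar x$ in $L^0$ lies in $P$. For an affine space $L$, let $V(L)$ be the span of the restrictions of $q_0,\dots,q_r$ to $L$, modulo constants.

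Suppose $\bar x\in L\subseteq L^0$ and $\dim L\ge1$. Let $(q_i)_{i\in J}$ be a basis of $V(L)$, and let $x_h$ be the first coordinate which is not constant on $L$. We claim that the differentials at $\bar x$ of $x_h$ and of the $q_i$, $i\in J$, viewed as functions on $L$, are linearly dependent.

Otherwise, the implicit function theorem gives points $x\in L$ arbitrarily close to $\bar x$ with $x_h<\bar x_h$ and $q_i(x)=q_i(\bar x)$ for $i\in J$. These equalities then hold for all $i=0,\dots,r$. Such points belong to $Z$ and precede $\bar x$, which is impossible.

The differential of $x_h$ on $L$ is nonzero. So there is $\lambda\ne0$, supported on $J$, such that
$$\bar x\in L'=\operatorname{crit}\Big(\sum_i\lambda_iq_i,\ L\cap\{x_h=\bar x_h\}\Big).$$
In particular $V(L)\ne0$. Since $\sum_i\lambda_iq_i$ is constant on $L'$, we have $\dim V(L')<\dim V(L)$.

We now choose the data inductively so that $\bar x\in L^j$ and $\dim V(L^j)\le r+1-j$. This holds for $j=0$. If $L^{j-1}$ is a point, take $e_j$, $\xi^j_0$ and $C_j$ equal to zero. Otherwise apply the above to $L=L^{j-1}$. The vector $\lambda$ has at most $r+2-j$ nonzero entries, and one of them can be scaled to $1$. It therefore has the form prescribed for $\lambda^j$, and we may take $L^j=L'$.

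At the end $V(L^{r+1})=0$, which forces $L^{r+1}=\{\bar x\}$. Thus $(u^*,\bar x)$ extends to a feasible solution of (B). ∎

EXAMPLE 1. Minimize a strictly concave quadratic function over $[0,1]^n$. Here $T=\emptyset$, and Theorem 1 gives in polynomial time an exact reduction with one complicating variable.

By contrast, consider any bilinear program with $k$ complicating variables whose feasible set projects onto the cube and whose objective equals $q_0(z)$ on that set. For fixed $y$ the objective is affine on a polyhedron, so strict concavity forces $z$ to be constant there. The cube is then a semialgebraic image of a subset of $\mathbb R^k$, whence $k\ge n$. Discarding feasible points is therefore necessary.

Under a regularity condition, the exponential factor in Theorem 1 disappears.

PROPOSITION 1. *Let $1\le d\le n$. Suppose there are an optimal solution $(u^*,x^*)$, with active rows $I$, and $\lambda\in\mathbb R^r$ such that, for $u=u^*$, the space $\operatorname{crit}(q_0+\sum_{i=1}^r\lambda_iq_i,\ L_I)$ contains $x^*$ and has dimension at most $d$. Then an exact reduction with at most $|T|+d$ complicating variables can be constructed in polynomial time from (Q), $T$ and $d$.*

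*Proof.* Intersect this space with $\{x:Cx=\xi\}$, where $C$ is a 0–1 matrix with $d$ rows. Require the result to be a single point, and finish the construction as in Theorem 1. The real numbers used are $u$, $\lambda$ and $\xi$. The point $x^*$ survives, because a point of an affine space of dimension at most $d$ is determined by at most $d$ suitable coordinates. ∎

For instance, suppose the Karush–Kuhn–Tucker conditions hold at an optimal solution, with the Hessian of the Lagrangian positive definite on the tangent space of the active constraints. This Hessian is then definite on a subspace of codimension at most $r$ in the direction of $L_I$. So the critical space has dimension at most $r$, and $|T|+\max\{r,1\}$ complicating variables suffice.

## 4. Value-Preserving Reductions

We now drop the requirement that the optimum of (B) be attained. This gives polynomial size and a linear number of complicating variables, with no regularity condition.

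THEOREM 2. *Let (Q) have rational data and bounded variables, and let $T$ be a transversal of $H$. One can construct in polynomial time a bilinear program (B), with $z$ among its variables and with at most $|T|+1$ complicating variables, such that:*

(i) *(B) is feasible if and only if (Q) is, and its infimum is then exactly $v$;*

(ii) *for every $\varepsilon>0$, in any feasible solution of (B) of value at most $v+\varepsilon$, the point $z$ satisfies the constraints outside $T$, violates those in $T$ by at most $\varepsilon$, and has $|q_0(z)-v|\le\varepsilon$.*

*In particular $m+1$ complicating variables suffice. The infimum need not be attained.*

The program (B) does not depend on $\varepsilon$. By (ii), the points $z$ of a minimizing sequence accumulate only at optimal solutions of (Q).

*Proof.* For $T=\emptyset$ use Theorem 1, so let $t=|T|\ge1$. We build a system describing critical points of a regularized Lagrangian, and show that these points approach the optimum. We then bound the gain obtainable by violating the constraints, and make the multipliers themselves carry a tolerance small enough to offset it.

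*Step 1. An auxiliary system.* Put $K=\nu+r+2$ and $h=p+K^2$. Take as parameters $y_0$, $u$ and $\lambda\in\mathbb R^r$, which are $t+1$ in number. Lemma 2 supplies $\theta\in(0,1)$, a set $I$ of rows, and the binary digits of a vector $a\in\{0,1,\dots,2^h-1\}^\nu$. Let
$$f(x)=q_0(u,x)+\sum_{i=1}^r\lambda_iq_i(u,x)+\frac\theta2\|x-a\|^2.$$
Require $\operatorname{crit}(f,L_I(u))$ to be a single point $x$. With two new variables $\delta$ and $\eta$, impose
$$x\in P(u),\qquad \delta\ge0,\qquad \eta\ge q_0(z),\qquad b_i^--\delta\le q_i(z)\le b_i^++\delta\quad(i=1,\dots,r).$$
This gives a bilinear system $\Sigma$ of polynomial size $\sigma$. Let $S$ be its projection on $(\delta,\eta)$. Since $z$ stays in a box, compactness gives:

(1) *If $(\delta_j,\eta_j)\in S$ and $\delta_j\to0$, then (Q) is feasible and $\liminf\eta_j\ge v$.*

*Step 2. Approaching the optimum.* We prove:

(2) *If (Q) is feasible, there is a constant $C$ such that, for all but finitely many $\theta\in(0,1)$ and for every $\delta>0$, the system $\Sigma$ has a solution with these values of $\theta,\delta$ and with $\eta=v+C\theta$.*

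Let $(u^*,x^*)$ be optimal. Fix $u=u^*$, omit it from the notation, and write $q=(q_1,\dots,q_r)$.

Consider any $I$ for which $L_I$ is nonempty, of dimension $d$. Let $\Delta_I(\theta,\lambda)$ be the determinant of the Hessian of $f$ in an orthonormal basis of the direction of $L_I$, with $\Delta_I=1$ if $d=0$. It has total degree $d$ and is monic of degree $d$ in $\theta$. Define a polynomial map $\Psi_I:\mathbb R^K\to\mathbb R^K$ of degree at most two by
$$\Psi_I(\theta,\kappa,\lambda,s)=\Big(\theta,\ \kappa,\ q(x)-\kappa\lambda,\ \ \theta x+\nabla q_0(x)+\sum_{i=1}^r\lambda_i\nabla q_i(x)+s-x\Big),$$
where $x$ is the orthogonal projection of $s\in\mathbb R^\nu$ on $L_I$.

We use a standard dimension count. Let $D_0=(2K)^K$. The real polynomials $\Phi$ of degree less than $D_0$ in each of $K$ variables form a space of dimension $D_0^K$. Divide $\Phi\circ\Psi_I$ by $\Delta_I$ with respect to $\theta$. The remainder depends linearly on $\Phi$, has total degree less than $2KD_0$, and has degree less than $K$ in $\theta$. It thus lies in a space of dimension at most $K(2KD_0)^{K-1}<D_0^K$. Hence some nonzero $\Phi_I$ in the first space is such that $\Delta_I$ divides $\Phi_I\circ\Psi_I$.

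The product
$$\Phi(\theta,\kappa,\zeta,a)=\prod_I\Phi_I(\theta,\kappa,\zeta,\theta a)$$
is a nonzero polynomial. Its degree in each $a_j$ is less than $2^pD_0\le2^h$. We can therefore fix $a\in\{0,\dots,2^h-1\}^\nu$ so that it remains a nonzero polynomial in $(\theta,\kappa,\zeta)$. For all but finitely many $\theta$, it is then a nonzero polynomial in $(\kappa,\zeta)$. Fix such a $\theta\in(0,1)$, and put $C=1+\|x^*-a\|^2/2$.

There are pairs $(\kappa,\zeta)$ with $\kappa\in(0,\theta)$ arbitrarily small, $\|\zeta-q(x^*)\|<\kappa$ and $\Phi\ne0$. For such a pair, let $x$ minimize over $P$ the function
$$F(x)=q_0(x)+\frac\theta2\|x-a\|^2+\frac1{2\kappa}\|q(x)-\zeta\|^2.$$
We have $F(x)\le F(x^*)\le v+C\theta$. Hence $q_0(x)\le v+C\theta$ and, as $q_0$ is bounded below on $P$, $\|q(x)-\zeta\|^2=O(\kappa)$. For small $\kappa$ this gives $\|q(x)-q(x^*)\|\le\delta$.

Let $I$ be the set of rows active at $x$, and put $\lambda=(q(x)-\zeta)/\kappa$. Then $\nabla f(x)=\nabla F(x)$. As $x$ is a local minimizer of $F$ on $L_I$, it belongs to $\operatorname{crit}(f,L_I)$. The point $s=x-\nabla f(x)$ therefore projects onto $x$, and
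$$\Psi_I(\theta,\kappa,\lambda,s)=(\theta,\kappa,\zeta,\theta a).$$
Since $\Phi_I$ does not vanish at this point, $\Delta_I(\theta,\lambda)\ne0$. So $x$ is the only point of $\operatorname{crit}(f,L_I)$, and (2) is proved.

*Step 3. An error bound.* Put $D=\sigma^{\gamma(t+1)}$. We prove that, for an absolute integer constant $\gamma'$:

(3) *If $0<\theta\le1/2$, $(\delta,\eta)\in S$ and $\delta\le\theta^{D^{\gamma'}}$, then (Q) is feasible and $\eta\ge v-\theta$.*

We need two classical bounds [3, Section 10.1]. Let a nonzero integer polynomial in one variable have degree at most $d$ and coefficients at most $2^b$ in absolute value. Its nonzero complex roots have modulus between $(1+2^b)^{-1}$ and $1+2^b$. Its distinct roots are at least $2^{-(d+b)^{O(1)}}$ apart.

Suppose first that (Q) is infeasible and $S\ne\emptyset$. By (1), the infimum of $\delta$ on $S$ is positive. By Lemma 4, applied to the projection on $\delta$, it is at least $(1+2^D)^{-1}>\theta^{D+1}$. So the hypothesis of (3) cannot hold if $\gamma'\ge2$.

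Now let (Q) be feasible. By Lemma 4, the boundary of $S$ is covered by the zeros of finitely many nonzero integer polynomials $\chi(\delta,\eta)$, of degree at most $D$ and with coefficients at most $2^D$ in absolute value. Divide each by the highest possible power of $\delta$. Its zeros with $\delta>0$ are unchanged, and $\chi(0,\cdot)$ is now a nonzero polynomial.

For $\delta>0$ let $\eta(\delta)=\inf\{\eta:(\delta,\eta)\in S\}$. This number is finite and at most $v$ by (2), and it tends to $v$ as $\delta\to0$ by (1). The points $(\delta,\eta(\delta))$ lie on the boundary of $S$. One polynomial $\chi_0$ of the family vanishes at a sequence of them with $\delta\to0$, so $\chi_0(0,v)=0$. In particular $|v|\le1+2^D$.

Apply the separation bound to the products $\chi_0(0,\cdot)\chi(0,\cdot)$. We obtain $\mu=2^{-D^{\gamma_1}}$, with $\gamma_1$ absolute, such that every root other than $v$ of every $\chi(0,\cdot)$ is at distance at least $2\mu$ from $v$.

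Suppose $(\delta,\eta)\in S$ with $\delta\le1$ and $\eta<v-\theta$. Put $\bar\eta=v-\mu\theta$, so that $(\delta,\bar\eta)\in S$. Let $\bar\delta=\inf\{\delta':(\delta',\bar\eta)\in S\}$. By (1), $0<\bar\delta\le\delta$. As $(\bar\delta,\bar\eta)$ is a boundary point, $\chi(\bar\delta,\bar\eta)=0$ for some $\chi$.

Every root of $\chi(0,\cdot)$ is at distance at least $\mu\theta$ from $\bar\eta$, and its leading coefficient is a nonzero integer. Therefore
$$(\mu\theta)^D\le|\chi(0,\bar\eta)|=|\chi(0,\bar\eta)-\chi(\bar\delta,\bar\eta)|\le\bar\delta\,(D+1)^2\,2^D(2^D+2)^D\le\delta\,2^{5D^2}.$$
Since $\theta\le1/2$, this gives $\delta\ge\theta^{\,D+D^{\gamma_1+1}+5D^2}$. Statement (3) follows for $\gamma'$ large enough.

*Step 4. The program (B).* The exponent in (3) is exponential in $t$. Such small numbers are commonly produced by repeated powering (see, e.g., Schaefer and Štefankovič [16]), but doing so directly would add complicating variables. Instead, we let one chain of powers also encode $u$ and $\lambda$.

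Put $\ell=\sigma^{2\gamma\gamma'}$. This number is polynomially bounded, and $\ell^t\ge D^{\gamma'}$. The parameters of (B) are $y_0,y_1,\dots,y_t$. Let $\theta$ be the same function of $y_0$ as in $\Sigma$, and write $\omega_0=\theta$ and $\omega_j=y_j$ for $j\ge1$. Impose $\theta\le1/2$ and, for $j=1,\dots,t$,
$$2\omega_j=\omega_{j-1}^{\ell}(1+\rho_j),\qquad 0\le\rho_j\le1,\qquad \rho_j(1-\rho_j)\,\xi_j=2\rho_j-1.$$
By induction all $\omega_j$ are positive. Two applications of Lemma 1 thus define first the vector $\rho$, and then the vector $\xi$, with $\xi_j=\psi(\rho_j)$. For any admissible $y_0$, the vector $\rho$ ranges over $(0,1)^t$, so $\xi$ ranges over $\mathbb R^t$. Moreover $\omega_j\le\omega_{j-1}^\ell$ and $\omega_j/2\ge(\omega_{j-1}/2)^\ell$. Hence, whatever the value of $\xi$,
$$(\theta/2)^{\ell^t}\le y_t\le\theta^{\ell^t}.\tag{4}$$

Using Lemma 1 once more, add the system $\Sigma$ with $(u,\lambda)$ replaced by $\xi$. Finally impose $\delta\le y_t$, and take $\eta+2\theta$ as objective. This program (B) has $t+1$ parameters and is constructed in polynomial time.

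Consider a feasible solution of (B). Then $(\delta,q_0(z))\in S$. By (3) and (4), (Q) is feasible and $\eta\ge q_0(z)\ge v-\theta$. The objective value is thus at least $v+\theta$. If it is at most $v+\varepsilon$, then $\delta\le\theta\le\varepsilon$ and $|q_0(z)-v|\le\varepsilon$. This proves (ii).

Conversely, let (Q) be feasible. Apply (2) with a small $\theta$ and with $\delta=(\theta/2)^{\ell^t}$, and choose $y_1,\dots,y_t$ so that $\xi$ equals the resulting $(u,\lambda)$. By (4), $\delta\le y_t$. We obtain a feasible solution of (B) of value $v+(C+2)\theta$. Letting $\theta\to0$ proves (i). ∎

EXAMPLE 2. For any rational quadratic objective and $n\ge4$, consider

$$
\text{Problem }(Q_2)\quad\begin{cases}\min\ q_0(z)\\ \text{subject to:}\\ z_1z_j-z_{j+1}\le0\qquad j=2,\dots,n-1\\ z_1^2+\dots+z_n^2=1\\ -1\le z_j\le1\qquad j=1,\dots,n.\end{cases}
$$

Every vertex of $G$ has a loop, so duplication needs $n$ complicating variables. There are $m=n-1$ quadratic constraints. However, $z_1$ and the sphere constraint form a transversal of $H$. Theorem 1 gives an exact reduction with 4 complicating variables, and Theorem 2 gives a value-preserving one with 3. Both are constructed in polynomial time.

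We next show that the order of the bound in Theorem 2 cannot be lowered, even if only the optimal value is to be kept. The obstruction is its algebraic degree, a quantity studied for generic programs by Nie and Ranestad [15].

THEOREM 3. *For every $m\ge1$ there are programs (Q) with $m$ quadratic constraints, $\tau(H)=m$, arbitrarily large $n$ and size $O(n)$, having the following property. Any bilinear program with rational coefficients, $k$ complicating variables and $N$ variables and constraints in all, whose infimum is $v$, satisfies*
$$k\ \ge\ \frac{m\log n}{4\gamma\log N},$$
*where $\gamma$ is the constant of Lemma 4. In particular, $N\le n^C$ implies $k\ge m/(4\gamma C)$.*

*Proof.* For large $d\ge8m$, choose distinct primes $p_1,\dots,p_m$ in $(d,2d]$. Take vectors $z^i\in\mathbb R^{p_i-1}$ with components in $[-1,1]$, and consider
$$\min\Big\{-2\sum_{i=1}^m\sum_{j=1}^{p_i-2}z^i_jz^i_{j+1}:\ \|z^i\|^2\le1,\ i=1,\dots,m\Big\}.$$
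Here $md\le n\le2md$. Edges of $H$ coming from different constraints are disjoint, so $\tau(H)=m$. The largest adjacency eigenvalue of a path on $p_i-1$ vertices is $2\cos(\pi/p_i)$. Hence
$$v=-\sum_{i=1}^m2\cos(\pi/p_i).$$

The number $2\cos(\pi/p_i)$ generates the real subfield of the $p_i$-th cyclotomic field, which has degree $(p_i-1)/2$. It is the largest of its conjugates $-2\cos(2\pi j/p_i)$, $1\le j\le(p_i-1)/2$. The Galois group of the compositum of these $m$ fields is the direct product of their Galois groups. Any element other than the identity decreases at least one of the numbers $2\cos(\pi/p_i)$ and increases none, so it moves $v$. The degree of $v$ over $\mathbb Q$ is therefore
$$\prod_{i=1}^m\frac{p_i-1}2\ \ge\ (d/2)^m\ \ge\ n^{m/2}.$$

As $v$ is irrational, $k\ge1$ and $N\ge2$. Add to the bilinear program a variable constrained to be at least the objective. Then $v$ is a boundary point of the projection on this variable. By Lemma 4, the degree of $v$ is at most $(N+2)^{\gamma k}\le N^{2\gamma k}$. Comparing the two bounds gives the result. ∎

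## 5. Extensions

Suppose some of the bounded variables of (Q) must be integers. Theorems 1 and 2 remain true, and $T$ need only meet the edges of $H$ which contain no integer variable. Indeed, include the integer variables in $u$ and write them in base two with 0–1 values from Lemma 2, so that they use no parameter. The proofs are otherwise unchanged: the existence arguments fix $u=u^*$, and integrality passes to the limit in (1). In particular, every mixed-integer quadratic program with rational data, bounded variables and linear constraints has a polynomial-time exact reduction with one complicating variable.

A gap remains for exact reductions. Theorem 1 has size exponential in $r$, Proposition 1 assumes regularity, and Theorem 2 gives up attainment. We do not know whether every program (Q) has an exact reduction of polynomial size with $O(m+1)$ complicating variables.
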